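# Matching Bounds for Learning Latent Tree Graphical Models from Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn a latent tree model from the empirical marginals of a few leaves at a time. We study what this restriction costs. Suppose that the tree is known and has $n$ leaves, the alphabets are fixed, and the relevant singular value of each pair marginal is at least $\sigma$. For small $\epsilon$, we give a spectral algorithm that attains $\ell_1$ error $\epsilon$ from $O(n)$ triples and $O(n^2\sigma^{-3}\epsilon^{-2})$ samples. We then construct models on complete $d$-ary trees, with 16 hidden states, for which every estimator that reads a fixed list of $O(n)$ triples needs this many samples. With more states, the lower bound extends to marginals of any fixed order. It also covers estimators that read all such marginals, if $\epsilon$ is polynomially small and the singular value condition is imposed only locally. By contrast, an estimator with the raw data and unlimited time needs only $O(n\epsilon^{-2}\log(n/\epsilon))$ samples.

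## 1 Introduction

Latent tree models explain the dependence among many observed variables through a tree of hidden ones. Their likelihood is not concave, which makes spectral algorithms an attractive way to fit them. These algorithms compress the data into small tables of counts and then use only linear algebra. The compression can lose statistical accuracy, and one proposed remedy is to weight the tables better (Tran et al., 2016). It is therefore natural to ask how well any procedure can do once the data have been compressed.

Parikh et al. (2011) showed that marginals of triples suffice on every tree, under a rank condition. With $n$ leaves, $k$ hidden states, maximum degree $d$ and depth $\ell$, their sample bound for $\ell_1$ error $\epsilon$ is

$$O\!\left(\frac{(dk)^{2\ell+1}\log n}{\sigma^4\,\beta\,\epsilon^2}\right).$$

Here $\sigma$ is the smallest $k$th singular value of a pair marginal, and $\sqrt\beta$ is the same quantity for the emission matrices. They suspected that the exponential dependence on $\ell$ came from their analysis. A balanced tree has about $d^\ell$ parameters, so the real question there is whether this number has to be squared.

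Other upper bounds contain the same square. For hidden Markov sequences of length $n$ over fixed alphabets, Hsu et al. (2009) obtained $O(n^2\sigma^{-4}\beta^{-1}\epsilon^{-2})$. Cohen et al. (2014) proved polynomial bounds for latent-variable grammars. Tang et al. (2022) proved a bound for tree tensor networks that is quadratic in the number of nodes, up to logarithms and condition numbers. We know of no matching lower bound. The hardness result of Mossel & Roch (2006) concerns singular models, and Koehler & Mossel (2022) bound the degree of polynomials that predict the root.

In this paper, we show that the square is necessary, and we find the right power of $\sigma$. For fixed alphabets and $\epsilon\le\sqrt\sigma$, a modified spectral algorithm needs $O(n^2\sigma^{-3}\epsilon^{-2})$ samples on every known tree (Theorem 1). On complete $d$-ary trees with 16 hidden states, and for small $\sigma$ and $\epsilon$, no estimator that reads a fixed list of $O(n)$ triples improves on this by more than a constant factor. Theorem 2 proves this and also treats higher orders and longer lists. Up to logarithms, the square is necessary already for well-conditioned binary models (Theorem 3). The lower bounds allow unlimited computation on the exact empirical tables.

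We first derive the algorithm, whose gain comes from viewing each hidden variable through two of its branches. We then build models containing many rare events that are visible in a complete sample but barely affect any small marginal. Finally, an entropy argument shows that the exact integer counts do not reveal these events either.

## 2 Tensors and Marginals

We identify signed measures on a finite product set with tensors. The unit mass at $x$, or indicator vector, is $e_x$. The marginal of $\mu$ on a set $I$ of coordinates is $\mu_I$, and its *order* is $|I|$. The absolute value $|\mu|$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise. For matrices, $\|\cdot\|$ is the spectral norm and $\sigma_k$ is the $k$th largest singular value. The norm $\|\cdot\|_2$ is submultiplicative under contraction of two tensors. Multiplying one mode by a matrix $K$ increases it by a factor of at most $\|K\|$.

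**Truncation.** Fix an order $r$ and a base pattern $o$ on $L$ coordinates. Define a linear map by

$$\Pi_o e_x=\sum_{|I|\le r}\ \bigotimes_{i\in I}(e_{x_i}-e_{o_i})\otimes\bigotimes_{i\notin I}e_{o_i}.$$

Without the restriction on $|I|$, the sum would equal $e_x$. Summing out a coordinate of $I$ kills the corresponding term. These observations give the first property below, and expanding the products gives the second.

- **(T1)** Truncation commutes with taking marginals, and it preserves all marginals of order at most $r$.
- **(T2)** $\Pi_o\mu$ is a sum, with signs $\pm1$, of at most $(2L+1)^r$ measures $\mu_I\otimes e_{o_{I^c}}$ with $|I|\le r$.

## 3 Latent Tree Models (LTMs)

An LTM is a Markov process on a known tree. Its $n\ge3$ leaves $X_i$ are observed and have $q$ states. Its internal nodes $H_v$ are hidden and have $k$ states, where $2\le k\le q$. We write $P$ for the law of the leaves, $\pi_v$ for the law of $H_v$, and $p=\min_{v,h}\pi_v(h)$. The *branches* of $v$ are the components left when $v$ is removed.

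**Conditioning.** Call a pair of distinct leaves *good* if $\sigma_k(P_{ij})\ge\sigma$. We consider a global and a local assumption.

- **(G)** Every pair is good.
- **(L)** For every hidden node and every two of its branches, a good pair with one leaf in each is supplied with the tree. We call it a *witness pair*.

Parikh et al. (2011) assume (G), which implies (L) for any choice of witnesses. Under (L) we have $p\ge\sigma$. Indeed, a witness marginal at $v$ is a sum of $k$ rank-one matrices, of which the $h$th has norm at most $\pi_v(h)$, and deleting one leaves rank below $k$.

**Estimators.** Let $\mathcal S$ be a fixed family of sets of leaves. An *$\mathcal S$-estimator* is any function, possibly randomized, of the empirical marginals $(\widehat P_I)_{I\in\mathcal S}$. All of these marginals are computed from the same $N$ independent samples. The estimator *learns* a class if, for each model in the class, its output satisfies $\|\widehat P-P\|_1\le\epsilon$ with probability at least $2/3$. The output may be a signed measure. For a fixed choice of representative leaves, the algorithm of Parikh et al. is an $\mathcal S$-estimator with $|\mathcal S|=O(n)$.

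## 4 Spectral Algorithm for LTMs

We may assume that every hidden node has degree three. To arrange this, suppress nodes of degree two, and replace each node of degree above three by a trivalent tree of identical copies. This preserves $P$ and (L), and does not decrease $p$. There are then $n-2$ hidden nodes and $n-3$ *inner* edges between them.

### 4.1 Observable Representation

**Features.** For each neighbor $u$ of a hidden node $v$, we define a vector $\phi_{u|v}$ that depends only on leaves on the side of $u$. If $u$ is a leaf, let $\phi_{u|v}=e_{X_u}$. For each inner edge $uv$, fix a witness pair that crosses it. Then $\phi_{u|v}$ stacks the indicator vectors of three leaves, with repetition allowed:

- the member of the crossing pair on the side of $u$;
- both members of the witness pair for the other two branches of $u$.

Features built from several observations have been used to relax rank conditions (Hsu et al., 2009; Parikh et al., 2012). Here they improve the conditioning.

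Let $D_u=\operatorname{diag}(\pi_u)$. Let $F_u=\mathbb E[\phi_{u|v}\mid H_u]$, a matrix with one column for each state. For the witness pair $i,j$ in the other two branches of $u$, put $A_i=\mathbb P[X_i\mid H_u]D_u^{1/2}$, and define $A_j$ likewise. Since $P_{ij}=A_iA_j^\top$ has rank $k$, we have $A_j^\top P_{ij}^\dagger A_i=I$. Hence $\|A_ia\|_2\|A_ja\|_2\ge\sigma$ for every unit vector $a$, and

$$\sigma_k(F_uD_u^{1/2})\ge\sqrt{2\sigma}.\tag{1}$$

A single leaf would guarantee only $\sigma$ in place of $\sqrt{2\sigma}$.

**Nodes and edges.** For each hidden node $v$ and inner edge $uv$, define

$$\mathcal T_v=\mathbb E\bigotimes_{u\sim v}\phi_{u|v},\qquad M_{uv}=\mathbb E[\phi_{u|v}\phi_{v|u}^\top].$$

These consist of at most 27 triple marginals and 9 pair marginals, respectively.

Fix an inner edge and drop its subscript. Let $J=\mathbb P[H_u,H_v]$ and $F_v=\mathbb E[\phi_{v|u}\mid H_v]$. Then $M=F_uJF_v^\top$. It contains a good pair marginal as a submatrix, so it has rank $k$ and $\sigma_k(M)\ge\sigma$. For matrices $U,V$ with $k$ columns such that $U^\top MV$ is invertible, put

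$$K=V(U^\top MV)^{-1}U^\top .$$

**Joint distribution.** By conditional independence,

$$\mathcal T_v=\sum_h\pi_v(h)\bigotimes_{u\sim v}\mathbb E[\phi_{u|v}\mid H_v=h].$$

The factor matrices of $\mathcal T_u$ and $\mathcal T_v$ that face the edge $uv$ are $G_u=F_vJ^\top D_u^{-1}$ and $G_v=F_uJD_v^{-1}$. Substitution gives

$$G_u^\top KG_v=D_u^{-1}JD_v^{-1},\qquad G_u^\top K=D_u^{-1/2}(U^\top F_uD_u^{1/2})^{-1}U^\top.\tag{2}$$

The law of the hidden nodes is

$$\prod_v\pi_v(h_v)\prod_{uv}\frac{J_{uv}(h_u,h_v)}{\pi_u(h_u)\pi_v(h_v)}.$$

By the first identity in (2), contracting the tensors $\mathcal T_v$ through the matrices $K$ therefore gives exactly $P$.

### 4.2 Spectral Algorithm

> **Algorithm 1.** *Input:* the tree, witness pairs and $N$ samples.
>
> 1. Compute the empirical tensors $\widehat{\mathcal T}_v$ and matrices $\widehat M_{uv}$.
> 2. On each inner edge, let $U,V$ hold the top $k$ left and right singular vectors of $\widehat M$. Set $\widehat K=V(U^\top\widehat MV)^\dagger U^\top$.
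> 3. Evaluate $\widehat P(x)$ by fixing the leaf modes to $x$ and contracting the $\widehat{\mathcal T}_v$ through the $\widehat K$.

The algorithm reads at most $36n$ marginals. For fixed alphabets, training takes $O(nN)$ operations and each evaluation takes $O(n)$.

### 4.3 Sample Complexity

The remaining proofs are in the supplement that follows the references.

**Theorem 1.** *Assume (L), and let $\kappa=\max(q,2/\sigma)$. There is an absolute constant $C$ such that, for $\epsilon,\delta\in(0,1)$ and*

$$N\ge C\,k^3\kappa^3n^2\max(\epsilon^{-2},p^{-1})\log(2/\delta),$$

*Algorithm 1 satisfies $\|\widehat P-P\|_1\le\epsilon$ with probability at least $1-\delta$.*

Depth, degree and $\beta$ do not appear. For fixed $k,q,\delta$, the bound is $O(n^2\sigma^{-3}\epsilon^{-2})$ whenever $\epsilon\le\sqrt\sigma$ or $p$ is bounded below.

## 5 Lower Bounds for LTMs

Fix integers $d\ge2$ and $r\ge3$, and a number $\theta\ge1$. From now on, $c$ and $C$ denote positive constants that depend only on $d,r,\theta$. The tree is the complete $d$-ary tree of depth $\ell$, so $n=d^\ell$. Let $g$ be the least integer with $d^g\ge r+1$.

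### 5.1 Hard Models

The models have parameters $0<s\le t\le1/2$ and $\gamma>0$, and require $\ell\ge g+3$. The hidden alphabet is $\{\pm1\}^{r+1}$, so $k=2^{r+1}$. The observed alphabet has one more symbol, the erasure $\bot$. The *parity* of a state is the product of its coordinates. Fix two *special* states $h_+$ and $h_-$, of parities $+1$ and $-1$. We use parity to hide information, as Mossel & Roch (2006) did, but all our transitions have full rank.

**Blocks.** A block is a subtree of height $g+2$, with $L=d^{g+2}$ leaves. In the *full layout*, every node of that height is the root of a block. In the *thinned layout*, only the first child of each node of height $g+3$ is. In both layouts there are $m\ge n/(dL)$ blocks. Block $j$ carries an unknown sign $\tau_j$, and $P_\tau$ denotes the resulting model.

The root of the whole tree has a uniform state $H_0$. This state is copied to every node outside the blocks, including leaves. Independently for each block, the block root equals $H_0$ with probability $t$ and is drawn uniformly otherwise.

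**Signs.** Put $\rho=1-\gamma$. Let $\zeta$ be the random variable with values in $\{1,-\rho\}$ and mean zero. In block $j$, let $\xi=\tau_j\zeta$. Given $\xi$, let $b_0,\dots,b_d$ be independent signs with mean $\xi$. Each sign is fair, and they all agree except with probability $O(\gamma)$.

**Internal nodes.** One child of the block root is called the *center*. The other $d-1$ children, and the $d$ children of the center, are called *encoders*. If the block root is not special, all these nodes copy it.

If the block root is $h_b$, draw $(\xi,b_1,\dots,b_d)$ conditionally on $b_0=b$. The center takes the state $h_{\operatorname{sign}\xi}$, which determines $\xi$. Its $a$th child is uniform among the states of parity $b_a$. Each remaining encoder is uniform among the states of parity $b_0$. These uniform draws are independent.

Hidden nodes below an encoder always copy it. The resulting process is Markov on the tree.

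**Leaf nodes.** Below each encoder, assign the $r+1$ coordinates to $r+1$ distinct leaves. Independently, each leaf of a block *copies* its encoder with probability $s$. Otherwise it keeps its assigned coordinate, if it has one, and redraws all other coordinates uniformly. Finally, it is erased with probability $1/2$.

Call a pattern *sparse* if at most $r$ of its entries are unerased.

**Lemma 1.** *If $m\gamma\le c$, the following hold.*

1. *We have $p\ge c$. Leaves in two different blocks satisfy $\sigma_k(P_{ij})\ge cs^2t^2$, and all other pairs satisfy $\sigma_k(P_{ij})\ge cs^2$.*
2. *$\|P_\tau-P_{\tau'}\|_1\ge c\gamma\,\#\{j:\tau_j\ne\tau'_j\}$.*
3. *Given any value of $H_0$, each sparse pattern on a set $A$ of block leaves has probability at least $c2^{-|A|}$.*
4. *Given any value of $H_0$, flipping $\tau_j$ changes the law of the leaves of block $j$ by at most $C\gamma$ in $\ell_1$. It changes each of their marginals of order at most $r$ by at most $C\gamma s^2t$.*
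5. *In the full layout, flipping $\tau_j$ changes each marginal of $P_\tau$ of order at most $r$ by at most $C\gamma s^3$.*

By part 2, the effects of the signs add up linearly, so we can take $\gamma\asymp\epsilon/n$. With $s\asymp\sqrt\sigma$, each sign then moves a marginal by only $O(\epsilon\sigma^{3/2}/n)$.

### 5.2 Comparing Empirical Marginals

Closeness of the population marginals is not enough for a lower bound. The estimator sees many dependent integer counts, and it could exploit their correlations or their arithmetic. The next lemma controls both.

**Lemma 2.** *Let $P,P'$ be laws of $\omega=(x,y)$ on a finite set, with the same $y$-marginal. Let $\Delta=P'-P$, and let $\Phi(\omega)$ be a vector with entries in $\{0,1\}$.*

*Suppose that each $\omega$ has a possibly random* substitute *$\Gamma_\omega$. This is an integer-valued signed measure, supported on points with the same $y$ as $\omega$, with total mass one, $\int\Phi\,d\Gamma_\omega=\Phi(\omega)$ and $\|\Gamma_\omega\|_1\le B$. Suppose also that, pointwise,*

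$$\sum_\omega|\Delta(\omega)|\,\mathbb E|\Gamma_\omega|\le\lambda\min(P,P'),\qquad\lambda\le\tfrac12.\tag{3}$$

*Put $W=\sum_\omega\Delta(\omega)\mathbb E\Gamma_\omega$. For $N$ independent samples, the laws of $(y^1,\dots,y^N,\sum_i\Phi(\omega^i))$ under $P$ and $P'$ have $\ell_1$ distance at most*

$$\Big(2N\sum_{\omega:P(\omega)>0}\frac{W(\omega)^2}{P(\omega)}\Big)^{1/2}+16B\lambda\,(\dim\Phi)\log(N+1).$$

In words, a rare observation is hard to detect if a few common observations, added or removed, have the same effect on the counts.

### 5.3 Sample Complexity

**Theorem 2.** *Let $k=2^{r+1}$, $q=k+1$ and $\ell\ge g+3$. Let $\mathcal S$ be a family of sets of at most $r$ leaves. Suppose that $0<\sigma,\epsilon\le c$ and*

$$\epsilon\,(|\mathcal S|+n)\log\frac{n}{\sigma\epsilon}\le c\,n^2.\tag{4}$$

*(a) If $|\mathcal S|\le\theta n$, an $\mathcal S$-estimator that learns all models satisfying (G) needs $N\ge c\,n^2\sigma^{-3}\epsilon^{-2}$.*

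*(b) There is a choice of witness pairs for which an $\mathcal S$-estimator that learns all models satisfying (L) needs $N\ge c\,n^2\sigma^{-3}\epsilon^{-2}$.*

*(c) An $\mathcal S$-estimator that learns all models satisfying (G) needs $N\ge c\,n^2\sigma^{-2}\epsilon^{-2}$.*

*All three statements remain true if only models with $p\ge c$ must be learned.*

Parts (a) and (b) match Theorem 1 simultaneously in $n$, $\sigma$ and $\epsilon$, with no logarithmic gap. In (a), condition (4) is automatic once $\epsilon$ is below both $\sqrt\sigma$ and a small constant. In (b) and (c), the family may contain every set of at most $r$ leaves. For the family of all triples, (4) asks that $\epsilon\log(n/(\sigma\epsilon))$ be at most a constant times $1/n$.

The factor $n^2$ requires neither many states nor poor conditioning.

**Theorem 3.** *Let $k=q=2$, and let $\mathcal S$ be a family of sets of at most $r$ leaves. Put $\Lambda=\log(n/\epsilon)$. Suppose that $0<\epsilon\le c$, $\Lambda\le cn$ and $\epsilon(|\mathcal S|+n)\Lambda^{2r+3}\le cn^2$. Then an $\mathcal S$-estimator that learns all models satisfying (G) with $\sigma=1/10$ needs*

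$$N\ge\frac{c\,n^2}{\epsilon^2\Lambda^{2r+2}}.$$

## 6 Discussion

The lower bounds measure information lost by compression. A trivalent LTM has $O(nkq)$ parameters. Rounding each conditional distribution to accuracy $O(\epsilon/n)$ gives an $\epsilon$-net of all LTMs on the tree, with log-cardinality $O(nkq\log(n/\epsilon))$. Given $R$ candidates, one of them within $\epsilon$ of $P$, the minimum distance estimator finds one within $4\epsilon$ with probability $2/3$ from $O(\epsilon^{-2}\log R)$ samples (Yatracos, 1985; Devroye & Lugosi, 2001). So $O(nkq\,\epsilon^{-2}\log(n/\epsilon))$ raw samples suffice, whatever $\sigma$ is, although this estimator is not efficient. In the settings of Theorem 2(a) and (b), compression therefore costs a factor of at least order $n\sigma^{-3}/\log(n/\epsilon)$. No reweighting or iterative fitting of the same tables can recover it.

One case remains open. Under (G), if the estimator reads all marginals of order $r$, our bounds leave a factor $1/\sigma$ between Theorem 2(c) and Theorem 1. No single exponent in Theorem 1 can be lowered even then. Part (c) shows this for $n$ and $\epsilon$, and part (a), applied to a fixed tree with large $\theta$, shows it for $\sigma$.

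We have not optimized the dependence on $k$ and $q$. Our lower bounds concern complete trees, and other shapes may be easier.

## 7 Conclusion

In the bound of Parikh et al. (2011), the factors $k^{2\ell}$ and $1/\beta$ can be removed, and $\sigma^{-4}$ can be replaced by $\sigma^{-3}$, for fixed alphabets and small error. What remains on a complete $d$-ary tree is $d^{2\ell}\sigma^{-3}\epsilon^{-2}$. Already with 16 hidden states, this is necessary for every method that reads a fixed list of $O(n)$ triples.

## Supplement

### A Proof of Theorem 1

Let

$$\Xi=\sum_v\|\widehat{\mathcal T}_v-\mathcal T_v\|_2+\sum_{uv}\|\widehat M_{uv}-M_{uv}\|_2,\qquad \eta=\tfrac43(k\kappa)^{3/2}\,\Xi .$$

We first prove the deterministic statement

$$\eta\le\sqrt p\quad\Longrightarrow\quad\|\widehat P-P\|_1\le2\eta.\tag{5}$$

**Edges.** The hypothesis of (5) implies that $\Theta=\widehat M-M$ has norm at most $\sigma/4$ on every inner edge. Define $K$ using the matrices $U,V$ of Algorithm 1. Weyl's inequality gives $\sigma_k(U^\top\widehat MV)\ge3\sigma/4$ and $\sigma_k(U^\top MV)\ge\sigma/2$. Thus $\|\widehat K\|\le4/(3\sigma)$ and $\|K\|\le2/\sigma$. Applying the identity for a difference of inverses twice gives

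$$\widehat K=K+KZ_{uv}K,\qquad Z_{uv}=-\Theta+\Theta\widehat K\Theta,\qquad\|Z_{uv}\|_2\le\tfrac43\|\Theta\|_2 .$$

Next, $\|(I-UU^\top)M\|\le\sigma_{k+1}(\widehat M)+\|\Theta\|\le\sigma/2$. Since $\sigma_k(M)\ge\sigma$, every vector $a$ in the range of $M$ satisfies $\|U^\top a\|_2\ge\frac{\sqrt3}2\|a\|_2$. This range is also the range of $F_u$, so (1) gives $\sigma_k(U^\top F_uD_u^{1/2})\ge\sqrt\sigma$. By (2),

$$\text{row }h\text{ of }G_u^\top K\text{ has norm at most }(\sigma\pi_u(h))^{-1/2}.\tag{6}$$

The symmetric bound holds for the columns of $KG_v$.

**Expansion.** Put $Z_v=\widehat{\mathcal T}_v-\mathcal T_v$, and expand $\widehat P$ multilinearly. There is one term for each set $S$ of nodes and edges at which the error is chosen, and the empty set gives $P$.

Fix $S\ne\emptyset$. Subdivide each edge of $S$ by a new node that carries $Z_{uv}$. We obtain a tree with $|S|$ *faulty* nodes, in which every inner link carries a matrix $K$. The other hidden nodes form connected *sound* components, and there are at most $3|S|$ of these.

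Suppose a sound component has $b\ge1$ links to faulty nodes, leaving from $u_1,\dots,u_b$, with repetitions allowed. Let $x'$ denote the leaves attached to it. By (2), the contraction of the component together with these links is

$$\sum_{h_1,\dots,h_b}\mathbb P[x',H_{u_1}=h_1,\dots,H_{u_b}=h_b]\ \bigotimes_{l=1}^b f_l(h_l),$$

where the vectors $f_l(h_l)$ are bounded by (6).

Fix these states for all sound components, and consider the remaining contraction as a tensor in the leaves attached to faulty nodes. We bound its $\ell_1$ norm as follows.

- Each faulty node $a$ contributes $\|Z_a\|_2$.
- Each link between two faulty nodes contributes $2/\sigma$.
- Each leaf mode contributes $\sqrt q$, from passing between the two norms.
- Each link to a sound component contributes $(\sigma\pi_{u_l}(h_l))^{-1/2}$.

Apart from the factors $\pi_{u_l}(h_l)^{-1/2}$, each mode of a faulty node thus costs at most $\sqrt\kappa$. Summing those factors over the leaves and states of one sound component gives

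$$\mathbb E\prod_{l=1}^b\pi_{u_l}(H_{u_l})^{-1/2}\le p^{-(b-1)/2}\sum_h\sqrt{\pi_{u_1}(h)}\le\sqrt k\,p^{-(b-1)/2}.$$

Collapsing each sound component to a point leaves a tree, so the numbers $b-1$ sum to at most $|S|-1$. The term for $S$ therefore has $\ell_1$ norm at most

$$\sqrt p\,\prod_{a\in S}\frac{(k\kappa)^{3/2}\|Z_a\|_2}{\sqrt p}.$$

The sum over nonempty $S$ is at most $\sqrt p\,(e^{\eta/\sqrt p}-1)\le2\eta$. This proves (5).

**Sampling.** The quantity $\Xi$ is bounded by a sum of at most $36n$ terms $\|\widehat P_I-P_I\|_2$, where $\widehat P_I$ is an empirical marginal. Each term has mean at most $N^{-1/2}$, and it changes by at most $\sqrt2/N$ when one sample changes. By McDiarmid's inequality, with probability at least $1-\delta$,

$$\Xi\le36n\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt N.$$

For the stated $N$, this gives $\eta\le\min(\epsilon/2,\sqrt p)$. ∎

### B Proof of Lemma 1

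**Part 1.** Let $Q$ be the channel that fixes nonspecial states and sends $h_\pm$ to a uniform state of parity $\pm1$. It is block triangular, with diagonal blocks $I$ and $(2/k)I$, so it is invertible. The transition to a center is within $C\gamma$ of $I$, and each transition to an encoder is within $C\gamma$ of $Q$. Their singular values are therefore at least $c$. Since block roots are uniform, we also get $p\ge c$.

The transition into a block has least singular value $t$. Restricted to unerased outputs, the channel of a block leaf is $\frac12(sI+(1-s)R)$, where $R$ is an orthogonal projection. Its singular values are at least $s/2$.

The unerased part of a pair marginal is a product of one diagonal matrix $D_v$ and the transitions along the path, some of them transposed. At most eight of these transitions differ from $I$. Multiplying least singular values, and using $t\ge s$, proves the claim.

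**Part 2.** Let $\mathcal A_j$ be the event that block $j$ has no erasure, the encoders below its center have parity $-1$, and its other encoders have parity $+1$. This event is determined by the leaves, because assigned coordinates are always kept. It requires a special block root and $(b_0,\dots,b_d)=(+,-,\dots,-)$. Its probability is thus at least $c\gamma$ if $\tau_j=+1$, and at most $\gamma^2$ if $\tau_j=-1$.

Given $H_0$, the events $\mathcal A_i$ are independent, and each has probability at most $\gamma$. Hence $\mathcal E_j=\mathcal A_j\setminus\bigcup_{i\ne j}\mathcal A_i$ has at least half the probability of $\mathcal A_j$. The events $\mathcal E_j$ are disjoint, and $|P_\tau(\mathcal E_j)-P_{\tau'}(\mathcal E_j)|\ge c\gamma$ whenever $\tau_j\ne\tau'_j$.

**Part 3.** Any $r$ coordinates of a uniform state of given parity are independent fair signs. This has the following consequence.

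> $(*)$ Condition on a special block root and on any values of $b_0,\dots,b_d$. Take at most $r$ leaves of the block. Given that none of them copies, they are independent, and each is erased with probability $1/2$ and uniform otherwise. Without that last conditioning, their law is within $2rs$ in $\ell_1$ of this fixed law.

Given $H_0$, block roots are independent, and each is special with probability at least $1/k$. Require that the blocks containing unerased entries have special roots, and that those entries do not copy. By $(*)$, the pattern has probability at least $k^{-r}2^{-r}k^{-r}2^{-|A|}$.

**Parts 4 and 5.** Consider the joint law of some chosen leaves, possibly together with $H_0$. The sign $\tau_j$ matters only when the root of block $j$ is special, so condition on this event.

For $a\ge1$, let group $a$ consist of the chosen leaves below the $a$th child of the center. Put all other chosen variables in group $0$. Given $b_0,\dots,b_d$, the groups are independent. Group $a$ has a law $\nu_a^{b_a}$ that does not depend on $\tau_j$. With $\bar\nu_a=(\nu_a^++\nu_a^-)/2$ and $\nu_a'=(\nu_a^+-\nu_a^-)/2$, the joint law is

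$$\mathbb E\bigotimes_{a=0}^d(\bar\nu_a+\tau_j\zeta\,\nu'_a).$$

Terms of even degree in $\zeta$ do not depend on $\tau_j$, and the linear terms vanish. For odd $i$, we have $0\le\mathbb E\zeta^i=(\rho-\rho^i)/(1+\rho)\le i\gamma$. Since $\|\nu'_a\|_1\le1$, flipping $\tau_j$ changes the law by at most

$$C\gamma\max_{a_1<a_2<a_3}\|\nu'_{a_1}\|_1\|\nu'_{a_2}\|_1\|\nu'_{a_3}\|_1.\tag{7}$$

Choosing $H_0$ and the whole block gives the first claim of part 4. Here we use that $H_0$ is uniform, so conditioning on it costs at most a factor $k$.

Now choose at most $r$ leaves. By $(*)$, $\|\nu'_a\|_1\le Cs$ for $a\ge1$. The law $\nu_0^\pm$ is the product of a law inside block $j$ and a law outside it. The inside factor changes with $b_0$ by at most $Cs$, again by $(*)$. Given $b_0=\pm1$, the state $H_0$ is $h_\pm$ with probability $t$ and is drawn uniformly otherwise.

In part 4, the only outside variable is $H_0$. So $\|\nu'_0\|_1\le C(s+t)\le Ct$, and (7) gives the claim.

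In part 5, the outside variables are leaves in at most $r$ other blocks, and these blocks are independent given $H_0$. Changing $H_0$ from $h_+$ to $h_-$ only moves mass between the two special states at their roots. By $(*)$, this changes the law of the chosen leaves by at most $Cs$. So $\|\nu'_0\|_1\le Cs$, and (7) gives the claim. ∎

### C Proof of Lemma 2

We use Lindeberg's replacement method. Bounding a second difference by two first differences is standard in discrete approximation (see Röllin & Ross, 2015). The entropy step is the usual argument that a short summary is insensitive to a typical input (see Drucker, 2015).

By (3), $|W|\le P/2$. Also, $W$ has zero $y$-marginal. So $P''=P+W$ is a probability law with the same $y$-marginal as $P$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ show that replacing $P$ by $P''$ in all samples costs at most the first term of the lemma. It remains to compare $P''$ with $P'$, where

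$$P'-P''=\sum_\omega\Delta(\omega)\,\mathbb E(e_\omega-\Gamma_\omega).\tag{8}$$

Replace the samples one at a time. At each step, the other samples contain two disjoint groups of size $N'=\lfloor(N-1)/4\rfloor$, all drawn from one law $P^*\in\{P',P''\}$. Note that $\min(P,P')\le2P^*$. Let $\nu$ and $\nu'$ be the conditional laws of the sums of $\Phi$ over the two groups, given their $y$'s. These are independent, identically distributed random measures on the integer lattice. We write $*$ for convolution and $\Phi_\#$ for the image of a measure under $\Phi$.

**First differences.** For $\omega=(x,y)$ in the support of $P^*$, define

$$\varrho(\omega)=\mathbb E\big\|\nu*e_{\Phi(\omega)}-\nu*\Phi_\#P^*(\cdot\mid y)\big\|_1 .$$

Consider $N'+1$ samples from $P^*$. Their feature sum has entropy at most $(\dim\Phi)\log(N+1)$. Given all the $y$'s, the $x$'s are independent. Their conditional mutual informations with the sum therefore add up to at most this entropy, and they are equal by symmetry. Since $N'+1\ge N/4$, the inequalities of Pinsker and Jensen give

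$$\sum_\omega P^*(\omega)\varrho(\omega)^2\le 8(\dim\Phi)\log(N+1)/N.\tag{9}$$

For a lattice vector $a$, put $\nabla_a=e_a-e_0$ and $[a]=\mathbb E\|\nu*\nabla_a\|_1$. The function $[\,\cdot\,]$ is subadditive. Moreover, $[\Phi(\omega)-\Phi(\omega')]\le\varrho(\omega)+\varrho(\omega')$ whenever $\omega$ and $\omega'$ have the same $y$.

**Second differences.** Let $\Delta(\omega)\neq0$. Write $\Gamma_\omega=e_{\omega_0}+\sum_l(e_{\omega_l}-e_{\omega'_l})$ without cancellation. By (3), these points almost surely lie in the support of $P^*$. Put

$$a_l=\Phi(\omega_l)-\Phi(\omega_l'),\qquad a'_l=\Phi(\omega_0)-\Phi(\omega'_l)+a_1+\dots+a_{l-1}.$$

Since $\Phi(\omega)=\Phi(\omega_0)+\sum_la_l$, telescoping gives

$$\Phi_\#(e_\omega-\Gamma_\omega)=\sum_l e_{\Phi(\omega'_l)}*\nabla_{a'_l}*\nabla_{a_l}.$$

Both $\max_l[a'_l]$ and $\sum_l[a_l]$ are at most $\int\varrho\,d|\Gamma_\omega|$. Apply one difference to $\nu$ and the other to $\nu'$. For fixed $\Gamma_\omega$, this gives

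$$\mathbb E\|\nu*\nu'*\Phi_\#(e_\omega-\Gamma_\omega)\|_1\le\Big(\int\varrho\,d|\Gamma_\omega|\Big)^2\le B\int\varrho^2\,d|\Gamma_\omega|.$$

The measure $e_\omega-\Gamma_\omega$ is supported on a single value of $y$, so also recording that value does not change the norm. Including the remaining independent samples cannot increase it. By (8), (3) and (9), one replacement therefore costs at most $16B\lambda(\dim\Phi)\log(N+1)/N$. Summing over the $N$ replacements completes the proof. ∎

### D Proof of Theorem 2

**Reduction to one sign.** We use Assouad's argument. Let $c_0$ be the constant in Lemma 1(2), and put $\gamma=20\epsilon/(c_0m)$. Let $\psi_j$ be the largest $\ell_1$ distance between the laws of the estimator's input under two sign vectors that differ only at $j$. We claim that learning all the $P_\tau$ is impossible if

$$\frac1m\sum_j\psi_j\le\frac15.\tag{10}$$

Draw $\tau$ uniformly, and let $P_{\hat\tau}$ be a member of the family nearest to the output. Sign $j$ is wrong with probability at least $1/2-\psi_j/4$. Under (10), the expected number of wrong signs is thus at least $0.45m$. But when the estimator succeeds, $\|P_{\hat\tau}-P_\tau\|_1\le2\epsilon$, so at most $m/10$ signs are wrong. Learning would make the expectation at most $m/10+m/3<0.45m$. This proves the claim.

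**Choice of models.** Take $s=C\sqrt\sigma$. For (a) and (c), use the full layout with $t=1/2$. By Lemma 1(1), these models satisfy (G).

For (b), use the thinned layout with $t=s$. Every pair that does not lie in two different blocks is then good. At a node in a block, the downward branches lie in that block, and the upward branch contains a leaf outside all blocks. At any other node, all branches but at most one contain a leaf outside all blocks. So (L) holds, with witnesses that depend only on the layout.

Let $\mathcal S_j$ consist of the sets in $\mathcal S$ that meet block $j$. Then $\sum_j|\mathcal S_j|\le r|\mathcal S|$. Suppose that $N$ is below the claimed bound, so that $\log(N+1)\le C\log(n/(\sigma\epsilon))$. We verify (10), writing $P,P'$ for two models that differ only in $\tau_j$.

**Parts (b) and (c).** Let $x$ be the leaves of block $j$, and let $y$ consist of $H_0$ and all other leaves. The law of $y$ is the same in both models, and $x$ depends on $y$ only through $H_0$. Let $\Phi$ list the indicators of all cells of the tables in $\mathcal S_j$. The estimator's input is then a function of the statistic in Lemma 2.

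Take $\Gamma_{(x,y)}=\Pi_\bot e_x\otimes e_y$, where the base pattern is wholly erased. For fixed $y$, each entry of $\Phi$ depends on at most $r$ entries of $x$. By (T1) and (T2), this is a substitute with $B\le C$, supported on sparse patterns of $x$.

Write $P(y)$ for the marginal probability of $y$. By Lemma 1(3), a point $(x,y)$ with $x$ sparse has probability at least $cP(y)$ in both models. By Lemma 1(4), $\sum_x|\Delta(x,y)|\le C\gamma P(y)$. So (3) holds with $\lambda=C\gamma$. Moreover, $W(\cdot,y)=\Pi_\bot\Delta(\cdot,y)$, which has $\ell_1$ norm at most $C\gamma s^2tP(y)$ by (T2) and Lemma 1(4). Lemma 2 gives

$$\psi_j\le C\sqrt N\,\gamma s^2t+C\gamma|\mathcal S_j|\log(N+1).$$

Since $\gamma\le C\epsilon/n$, condition (4) makes the average of the second term at most $1/10$. The first term is at most $1/10$ when $N\le cn^2/(s^4t^2\epsilon^2)$. This proves (b) and (c).

**Part (a).** At most $m/100$ blocks have $|\mathcal S_j|>100r\theta L$. They contribute at most $0.02$ to the average in (10). Fix any other block $j$. Let $x$ be its leaves, let $z$ be the other leaves that occur in $\mathcal S_j$, and let $h=H_0$. The number of these variables is bounded by a constant.

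Let $\Phi(x,z,h)$ list the cell indicators of all marginals of $(x,z)$ of order at most $r$, together with the indicator vector of $(z,h)$. The sum of $\Phi$ over the samples determines the tables in $\mathcal S_j$. The other tables are symmetric functions of the samples outside block $j$. Given all the triples $(x^i,z^i,h^i)$, their joint law depends only on the counts of $(z,h)$, and it is the same in both models. Thus the estimator's input can be simulated from $\sum_i\Phi(x^i,z^i,h^i)$ without knowing $\tau_j$.

Apply Lemma 2 to $\omega=(x,z,h)$, with $y$ trivial and

$$\Gamma_{(x,z,h)}=e_{(\bot,z,h)}+\Pi_\bot\big(e_{(x,z)}-e_{(\bot,z)}\big)\otimes e_{h_+}.$$

By (T1), this measure has the correct marginals of order at most $r$ on $(x,z)$, and its second term has zero $(z,h)$-marginal. So it is a substitute, with $B\le C$.

We check (3) for the two terms separately. For the first, Lemma 1(4) gives $\sum_x|\Delta(x,z,h)|\le C\gamma P(z,h)$, while the point $(\bot,z,h)$ has probability $2^{-L}P(z,h)$ in both models. The second term contributes total mass at most $C\gamma$, on points whose probabilities are at least $c$ by Lemma 1(3). Hence (3) holds with $\lambda=C\gamma$.

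Finally, $\sum_x\Delta(x,z,h)=0$. So $W=(\Pi_\bot\Delta_{xz})\otimes e_{h_+}$, where $\Delta_{xz}$ is the $(x,z)$-marginal of $\Delta$. By (T2) and Lemma 1(5), $\|W\|_1\le C\gamma s^3$. Therefore

$$\psi_j\le C\sqrt N\,\gamma s^3+C\gamma\log(N+1).$$

By (4), this is at most $1/10$ when $N\le cn^2\sigma^{-3}\epsilon^{-2}$, and (10) follows. ∎

### E Proof of Theorem 3

Let $L$ be the least power of $d$ with $L\ge16\Lambda$. The blocks are the $m=n/L\ge3$ complete subtrees with $L$ leaves. Put $\gamma=320\epsilon/m$, so that $m\gamma\le1/20$ for small $c$.

The root $H_0$ is a fair sign, and all transitions are identities, with two exceptions. The edge into block $j$ flips the sign with probability $\gamma$ if $\tau_j=+1$, and never flips it if $\tau_j=-1$. Each leaf edge flips the sign with probability $1/4$. Every pair then satisfies $\sigma_2(P_{ij})\ge(1-2\gamma)^2/8\ge1/10$.

**Separation.** By Hoeffding's inequality, the leaf sum of every block has the sign of its block root, except with probability at most $me^{-L/8}\le\gamma/16$. Let $\mathcal E_j$ be the event that block $j$ has a negative sum and all other blocks have positive sums. If $\tau_j=+1$, its probability is at least $\frac12\gamma(1-m\gamma)-\gamma/16$. If $\tau_j=-1$, the corresponding pattern of block roots requires all other blocks to flip, so the probability is at most $\gamma^2+\gamma/16$.

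These events are disjoint. Hence the separation in Lemma 1(2) holds with $c_0=1/16$, and it again suffices to prove (10).

**Comparison.** Let $P$ and $P'$ have $\tau_j=-1$ and $\tau_j=+1$, respectively. Define $x,y,\Phi$ as in the proof of Theorem 2(b). Take $\Gamma_{(x,y)}=\Pi_oe_x\otimes e_y$, with a random base pattern $o\sim P(\cdot\mid y)$. This is a substitute with $B=(2L+1)^r$.

The law $P(\cdot\mid y)$ is a product in which each value of each coordinate has probability at least $1/4$. By (T2),

$$\mathbb E|\Pi_oe_x|\le4^rB\,P(\cdot\mid y).$$

Also, $\sum_x|\Delta(x,y)|\le2\gamma P(y)$ and $P'\ge P/2$. So (3) holds with $\lambda=C\gamma B\le C\epsilon\Lambda^{r+1}/n$, which is at most $1/2$ by hypothesis. Since $|W|\le\lambda P$, Lemma 2 gives, for $N\le n^2/\epsilon^2$,

$$\frac1m\sum_j\psi_j\le\frac{C\sqrt N\,\epsilon\Lambda^{r+1}}{n}+\frac{C\epsilon|\mathcal S|\Lambda^{2r+3}}{n^2}.$$

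Under the hypotheses of the theorem, this is at most $1/5$ whenever $N\le cn^2/(\epsilon^2\Lambda^{2r+2})$. ∎
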